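# On the dependence on $r$ in the estimation of $L_r$-norms

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05; secondary 62G20, 41A10.
*Key words and phrases.* Non-smooth functional, integral norm, Hölder class, minimax risk, growing exponent.

**Abstract.** A function $f$ from a known Hölder ball of smoothness $\beta$ is observed in Gaussian white noise of level $n^{-1/2}$. The minimax rate for estimating $\|f\|_r$ jumps at every even integer $r$ and at $r=\infty$. We ask how the minimax risk $R(r)$ depends on $r$ for a given large $n$, and we obtain bounds whose constants do not depend on $r$. Let $a=(\log n/n)^{\beta/(2\beta+1)}$ and let $q$ be a positive even integer nearest to $r\ge1$. We show that
$$R(r)\asymp R(q)+\frac{|\sin(\pi r/2)|}{r^2}\cdot\frac{a}{\log n}.$$
For even $q\le\log n$, the risk $R(q)$ has order $(q/n)^{\beta/(2\beta+1-1/q)}$ up to a factor of at most $\min\{q,(\log n)/q\}^2$, which we do not determine. For $r\ge \log n$ the risk has order $a$. In particular, the odd norms become easier to estimate as $r$ grows, until $r$ has order $\log n/\log\log n$. The smallest risk among them has order $a(\log\log n)^2/(\log n)^3$.

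## 1. Introduction

The $L_r$-norm of a signal is a basic example of a functional that can be estimated more accurately than the signal itself, though not at the parametric rate. Lepski, Nemirovski and Spokoiny (1996, 1999) discovered that the size of the gain depends on the arithmetic of $r$. On a Hölder ball of smoothness $\beta$, the minimax rate is $n^{-\beta/(2\beta+1-1/r)}$ when $r$ is an even integer. For any other finite $r$, they showed that at most a logarithmic factor can be gained over $n^{-\beta/(2\beta+1)}$, and for $r=1$ they attained $(n\log n)^{-\beta/(2\beta+1)}$. For $r=\infty$ nothing is gained: the rate is that of uniform estimation of the signal, $a=(\log n/n)^{\beta/(2\beta+1)}$, see Ibragimov and Khasminski (1980).

Cai and Low (2011) obtained sharp results for the $\ell_1$-norm of a Gaussian mean. Collier, Comminges and Tsybakov (2020) treated sparse means, and Goldenshluger and Lepski (2022) treated densities. The work closest to ours is that of Han, Jiao and Mukherjee (2020). They proved that $(n\log n)^{-\beta/(2\beta+1)}$ is the minimax rate for every non-even $r$ on the Besov balls $B^\beta_{p,\infty}$ with $r\le p<\infty$. Their upper bound also covers Hölder balls, where they left its optimality open.

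In all these results $r$ is fixed and the constants depend on it. For a given $n$, however, the minimax risk is a continuous function of $r\in[1,\infty]$. What does this function look like? How close to $2$ must $r$ be to enjoy the fast rate? Is $\|f\|_{101}$ harder to estimate than $\|f\|_1$? When does parity stop mattering?

We show that moving from an even integer $q$ to a number $r$ with $|r-q|\le 1$ adds to the risk a term of order
$$|\sin(\pi r/2)|\,r^{-2}\,a/\log n ,$$
uniformly in $r$. Each fixed even integer is therefore surrounded by a polynomially narrow window of fast rates. The factor $r^{-2}$ is less expected. Although the odd norms increase to $\|f\|_\infty$, which is the hardest of the norms to estimate, their risk decreases until $r$ has order $\log n/\log\log n$. Beyond that order parity has no effect, and the risk reaches the order $a$ when $r$ has order $\log n$.

For a fixed non-even $r$ our formula gives $a/\log n$. This is smaller than the upper bounds quoted above by the factor $(\log n)^{1/(2\beta+1)}$. The improvement uses a uniform bound on the fine details of $f$, which is not available on Besov balls with $p<\infty$. One point is left incomplete: for even $q$ with $1\ll q\ll\log n$, our bounds for the risk at $q$ itself differ by the factor $\min\{q,(\log n)/q\}^2$.

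Several of our tools are classical. Moment-matching priors and the estimator of an even power come from Lepski, Nemirovski and Spokoiny (1996). Removal of bias by imaginary noise goes back to Ibragimov, Nemirovski and Khasminski (1986). The passage from tests to estimators follows Le Cam (1973) and Birgé (1983). Integral formulas for interpolation of $|x|^r$, with their factor $\sin(\pi r/2)$, go back to Bernstein (1938). Analytic continuation from a small disc has been used in other estimation problems, see e.g. Polyanskiy, Suresh and Wu (2017). The dependence on $r$ comes from a particular choice of interpolation nodes: one group is nearly equidistant in $x$, and another is nearly equidistant in $1/x$.

Section 2 contains the results. Section 3 describes the estimators, and Section 4 gives the proofs.

## 2. Problem and main results

We observe
$$dX(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1],$$
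where $W$ is a standard Wiener process. Fix $\beta,L>0$ and let $m$ be the largest integer smaller than $\beta$. The signal belongs to the known class
$$\Sigma=\{f:\ \|f\|_\infty\le1,\ \ |f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^{\beta-m}\ \text{ for } t,s\in[0,1]\}.$$
For $1\le r\le\infty$ put
$$R(r)=\inf_{\hat F}\sup_{f\in\Sigma}E\,\big|\hat F-\|f\|_r\big| .$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\beta$ and $L$, as do the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$. All statements are made for $n\ge n_0(\beta,L)$. In particular, $r$ may depend on $n$. We write
$$\ell=\log n,\qquad \kappa=\frac{\beta}{2\beta+1},\qquad a=(\ell/n)^{\kappa},\qquad \tau(r)=\frac{|\sin(\pi r/2)|}{r^2}\cdot\frac a\ell ,$$
and, for $1\le r\le \ell$,
$$\sigma(r)=(r/n)^{\beta/(2\beta+1-1/r)},\qquad w(r)=\min\{r,\ell/r\}.$$

The main result gives the price of leaving the even integers.

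**Theorem 2.1.** *For every real $r\ge1$ and every even integer $q\ge2$ with $|r-q|\le1$,*
$$R(r)\asymp R(q)+\tau(r).$$

The next two results concern even exponents and large exponents.

**Theorem 2.2.** *For every even integer $q$ with $2\le q\le\ell$,*
$$w(q)^{-2}\sigma(q)\lesssim R(q)\lesssim\sigma(q).$$

**Theorem 2.3.** *Let $c_0>0$. Then $R(r)\asymp a$ for $\max\{1,c_0\ell\}\le r\le\infty$, with constants that depend also on $c_0$.*

The following statements are not affected by the gap in Theorem 2.2.

**Corollary 2.1.** *Let $q$ be related to $r$ as in Theorem 2.1.*

(i) *Uniformly in $1\le r\le r_0$, with constants and $n_0$ depending also on $r_0$,*
$$R(r)\asymp n^{-\beta/(2\beta+1-1/q)}+|r-q|\,a/\ell .$$
*Thus $R(r)\asymp R(q)$ if and only if $|r-q|\lesssim \ell^{1-\kappa}\,n^{-\kappa/(q(2\beta+1)-1)}$.*

(ii) *For odd $r\le c\,\ell/\log\ell$, one has $R(r)\asymp a/(r^2\ell)$ and $R(r+1)\lesssim R(r)/\ell$. For all finite $r\ge\ell/\log\ell$, one has $R(r)\asymp R(q)$.*

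(iii) *The infimum of $R(r)$ over odd $r$ has order $a(\log\ell)^2/\ell^3$. This order is attained only for $r\asymp\ell/\log\ell$.*

(iv) *Along a sequence $r=r_n$, the risk has order $a$ if and only if $\liminf r_n/\log n>0$.*

## 3. Estimation procedures

For $r\ge c_0\ell$ a plug-in estimator suffices. We therefore assume $r\le c_0\ell$, where $c_0=c_0(\beta,L)$ is small, and write
$$y=\ell/r,\qquad \delta=|\sin(\pi r/2)|,\qquad \sigma=\sigma(r),\qquad\tau=\tau(r).$$
Thus $y$ is large and $|r-q|\le\delta$.

The idea is as follows. If $G$ is an entire function of exponential type $T\asymp\ell/a$, then $\int G(f)$ can be estimated very accurately. Such functions resolve the values of $f$ above the height $1/T$. On the other hand, when $\|f\|_r\approx\rho$, polynomials of degree about $r$ resolve these values up to the height $r\rho$. The two ranges meet at $\rho\approx1/(rT)$. At that point $\int|f|^r$ is known with relative error $\delta$, and so the norm is known with error $\delta\rho/r\asymp\tau$.

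Since $G$ depends on $\rho$, it is convenient to construct tests first.

### 3.1. From tests to an estimator

We say that a threshold $\rho\ge0$ *can be tested with separation* $\psi$ if some randomized test of $\|f\|_r\le\rho$ against $\|f\|_r\ge\rho+\psi$ has both error probabilities at most $1/4$ on $\Sigma$. Let $S(r)$ be the infimum of the numbers $\psi$ that serve for all thresholds.

Let $W_1,\dots,W_M$ be auxiliary independent Wiener processes, with average $\bar W$. The processes
$$X_i=X+(M/n)^{1/2}(W_i-\bar W)$$
are independent observations of $f$ at noise level $(M/n)^{1/2}$. Hence $X_i/\sqrt M$ is an observation of $f/\sqrt M\in\Sigma$ at the original noise level. If $\psi>S(r)$, a majority vote tests any threshold with separation $\sqrt M\psi$. By Hoeffding's inequality, its error probabilities are at most $e^{-M/8}$.

Cover $[0,1]$ by the intervals $[i\psi,(i+1)\psi)$. Whenever $|i-j|\ge2$, compare the $i$th and $j$th intervals by such a vote with $M=(|i-j|-1)^2$. Let $d(i)$ be the largest $|j-i|$ for which $j$ beats $i$, with $d(i)=1$ if there is no such $j$. The estimator is $\hat F=\hat\imath\psi$, where $\hat\imath$ minimizes $d(i)$.

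### 3.2. Projections and high peaks

Put $N_0=\lceil(n/\ell)^{1/(2\beta+1)}\rceil$ and $N_j=2^jN_0$. Let $V_j$ be the space of piecewise polynomials of degree at most $m$ on $N_j$ equal cells.

Split $X$ as above into two independent observations. Denote by $f_j$ the orthogonal projection of $f$ on $V_j$, and by $\tilde f_j=f_j+\zeta_j$ the projection estimator computed from the first observation. The standard bounds are
$$\|f-f_j\|_\infty\lesssim a2^{-j\beta},\qquad \operatorname{Var}\zeta_j(t)\lesssim N_j/n\lesssim 2^ja^2/\ell,\qquad E\|\tilde f_0-f\|_\infty\lesssim a. \tag{3.1}$$
The Gaussian processes $\zeta_0,\zeta_1-\zeta_0,\zeta_2-\zeta_1,\dots$ are independent. On each cell of level $j$, the process $\zeta_j$ depends only on the noise in that cell.

Fix a tolerance $b\in\{\sigma,\sigma/y^2\}$ and a threshold $\rho_0\in[b,1]$. Let $J\ge0$ be the least integer with $a2^{-J\beta}\le b$. Let $g$ be the estimator $\tilde f_0$ computed from the second observation, and choose $C_0$ so that the event $\|g-f\|_\infty\le C_0a$ has probability at least $0.9$. From now on we work on this event, conditionally on $g$. Put
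$$U=\{t:|g(t)|>(C_0+1)\rho_0a/b\},\qquad D=[0,1]\setminus U.$$

On $U$ we have $|f|>\rho_0a/b$. If the measure of $U$ exceeds $(b/a)^r$, then $\|f\|_r>\rho_0$, and we reject the null hypothesis. Otherwise let $f^\circ=g$ on $U$ and $f^\circ=f_J$ on $D$. Then $\|f^\circ-f\|_r\le C_1b$. Setting $\rho=\rho_0+C_1b$, we also have
$$|f_J|\lesssim H:=\rho a/b\quad\text{on } D. \tag{3.2}$$

It remains to test $\|f^\circ\|_r\le\rho$ against $\|f^\circ\|_r\ge\rho+\psi$. This tests the original threshold with separation $\psi+2C_1b$.

### 3.3. A substitute for $|x|^r$

Put $T=\eta\ell/a$, where $\eta>0$ is a small constant. For even $r$ take $G(x)=x^r$. Otherwise let $p$ be the least even integer larger than $r$, let $\mathcal T_p$ be the Chebyshev polynomial of degree $p$, and set
$$P(x)=x^p\,\mathcal T_p\Big(\frac{\rho}{4x}\Big),\qquad A(x)=P(x)\,\frac{\sin Tx}{Tx},$$
$$G(x)=\frac{2\delta}\pi\int_0^\infty\frac{x^p-(it)^pA(x)/A(it)}{x^2+t^2}\;t^{r-p+1}\,dt. \tag{3.3}$$

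When $r$ is very close to $q$, the power $x^q$ has to be estimated separately. Accordingly, we put $\Phi(x)=G(x)-x^q$ if $\delta\le\ell^{-2}$, and $\Phi=G$ otherwise.

### 3.4. The test statistic

Let $(\zeta'_j)$ be an independent copy of $(\zeta_j)$, and let $E'$ denote expectation over this copy. We estimate $\int_Df_J^q$ by
$$\hat Q=\int_DE'(\tilde f_J+i\zeta'_J)^q\,dt.$$

The same recipe would be too noisy for $\Phi$, so we damp the fine levels. For complex $z$ put
$$f[z]=f_0+\sum_{j=1}^Jz^j(f_j-f_{j-1}),$$
and define $\tilde f[z]$, $\zeta[z]$ and $\zeta'[z]$ in the same way. The functions
$$\Psi(z)=\int_D\Phi(f[z])\,dt,\qquad \hat\Psi(z)=\int_DE'\,\Phi(\tilde f[z]+i\zeta'[z])\,dt$$
are entire. Denote their Taylor coefficients at zero by $\Psi_k$ and $\hat\Psi_k$.

We need $\Psi(1)$, whereas $\hat\Psi(z)$ is accurate only for small $|z|$. We therefore truncate the Taylor series. Put
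$$Z=N_0^{-1/2}\big(H/(\rho+a)\big)^{(r-1)/2},$$
and let $K\ge0$ be the least integer with $2^{K(\beta+1/2)}\ge1/Z$. The quantity $I=\int_0^1G(f^\circ)$ is estimated by
$$\hat I=\int_UG(g)\,dt+\mathbf 1\{\delta\le\ell^{-2}\}\,\hat Q+\sum_{k=0}^K\hat\Psi_k .$$
We reject the null hypothesis if
$$\hat I>(1+2\gamma)\rho^r+\tfrac14e^{-r}\psi\rho^{r-1}. \tag{3.4}$$
Here $\gamma$ is defined in Lemma 4.2 below, and $\gamma=0$ for even $r$.

## 4. Proofs

We first record some properties of $\sigma$, valid for $1\le r,r'\le\ell$. The numbers $h=\sigma^{1/\beta}$ and $h_0=a^{1/\beta}$ satisfy $h^{2\beta+1-1/r}=r/n$ and $h_0^{2\beta+1}=\ell/n$. Hence
$$a/\sigma=(y\,h^{-1/r})^\kappa,\qquad (a/\sigma)^{r-1+2\kappa}=(y^r/h_0)^\kappa. \tag{4.1}$$
Since $2\kappa r\le r-1+2\kappa\le r$, the second identity gives
$$c_1y\le\log(a/\sigma)\le y,\qquad c_1=\kappa/(4\beta+2). \tag{4.2}$$
Differentiation with respect to $1/r$ gives
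$$|\log\sigma(r)-\log\sigma(r')|\lesssim\ell\,|1/r-1/r'| . \tag{4.3}$$
We also put $\rho_*(r)=\sigma e^{c_1y/8}$. Note that $\sigma\ge n^{-1/2}$ and $N_0=\lceil1/h_0\rceil$.

### 4.1. Two auxiliary results

**Lemma 4.1.** *$R(r)\asymp S(r)$, with absolute constants.*

*Proof.* Markov's inequality gives $S(r)\le8R(r)$.

Conversely, consider the estimator of Section 3.1, and let $i_0$ be the index of the interval that contains $\|f\|_r$. If $|\hat\imath-i_0|\ge2$, one of these two indices beats the other. Hence in all cases
$$|\hat\imath-i_0|\le\max\{d(\hat\imath),d(i_0)\}=d(i_0).$$
Moreover, $E\,d(i_0)\le1+2\sum_{k\ge2}ke^{-(k-1)^2/8}<\infty$. Averaging over the auxiliary randomization does not increase the risk. ∎

**Lemma 4.2.** *Let $r\ge1$ be non-even and put $u=1/(r\rho T)$. The function (3.3) is entire, of exponential type at most $T$. There is an absolute constant $C_2$ such that, with $\gamma=C_2\delta u$, for all real $x$,*
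$$e^{-\gamma}|x|^r-\gamma\rho^r\le G(x)\le(1+\gamma)|x|^r+\gamma\rho^r, \tag{4.4}$$
$$\big||x|^r-G(x)\big|\le C_2\,\delta\,T^{-1}\log(2+u)\,(|x|+\rho)^{r-1}. \tag{4.5}$$

*Proof.* All constants in this proof are absolute. Put $x_0=\rho/2$. For real $s$ one has $|\mathcal T_p(s)|\le\max\{1,2|s|\}^p$. Hence the even polynomial $P$ satisfies $|P(x)|\le\max\{|x|,x_0\}^p$ on the real line.

On the imaginary axis,
$$P(it)=t^p\cosh\Big(p\operatorname{arsinh}\frac{\rho}{4t}\Big),\qquad t>0.$$
This is a polynomial in $t^2$ with positive coefficients. Its two leading terms are $t^p$ and $(p^2\rho^2/32)t^{p-2}$, and its constant term is $x_0^p/2$. Also $\sinh(Tt)/(Tt)\ge 1+T^2t^2/6$. With $t_0=p\rho/\sqrt{32}$ and $t_1=\sqrt6/T$, we get
$$P(it)\ge\tfrac12\max\{t,x_0\}^p,\qquad V(t):=\frac{t^p}{A(it)}\le\frac1{(1+t_0^2/t^2)(1+t^2/t_1^2)}. \tag{4.6}$$
The ratio $u_1=t_1/t_0$ satisfies $u_1\asymp u$.

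The numerator in (3.3) vanishes at $x=\pm it$, so the integrand is entire in $x$. The modulus of the numerator is at most $|x|^p+|A(x)|$. On a disc $|x|\le s$, we bound the integrand directly when $t>s+1$, and by the maximum principle on $|x|=s+2$ when $t\le s+1$. Since $-2<r-p<0$, the integral converges locally uniformly, and $|G(x)|$ is at most a polynomial in $|x|$ times $e^{T|x|}$.

The identity $\int_0^\infty s^{r-p+1}(1+s^2)^{-1}ds=\pi/(2\delta)$ shows that, for real $x$,
$$\mathcal E(x):=\big||x|^r-G(x)\big|=\frac{2\delta}\pi|A(x)|\int_0^\infty\frac{t^{r+1}\,dt}{(x^2+t^2)A(it)} .$$

Suppose that $|x|\le x_0$. By (4.6), $x_0^p\,t^{r-1}/P(it)\le2x_0^{r-1}$. Hence
$$\mathcal E(x)\lesssim\delta x_0^{r-1}\int_0^\infty\frac{dt}{1+t^2/t_1^2}\lesssim\frac{\delta x_0^{r-1}}T=r2^{1-r}\,\delta u\rho^r .$$
This proves (4.4) and (4.5) for such $x$.

Suppose now that $|x|>x_0$. The substitution $t=|x|e^s$ gives
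$$\mathcal E(x)\le\theta\,|x|^r\min\Big\{1,\frac1{T|x|}\Big\},\qquad \theta=\int V(|x|e^s)\chi(s)\,ds,\qquad \chi(s)=\frac{2\delta}\pi\,\frac{e^{(r-p+2)s}}{1+e^{2s}} .$$
Here $\chi$ is a probability density with $\chi\le\delta$ and $|(\log\chi)'|\le2$. By (4.6),
$$\theta\le\delta\int_0^\infty V(t)\frac{dt}t\le\delta\,\frac{u_1^2\log u_1}{u_1^2-1}\lesssim\delta\log(1+u). \tag{4.7}$$
This proves (4.5) and the upper bound in (4.4).

For the lower bound we need $1-\theta\ge e^{-C\delta u}$. If $\theta\le1/2$, this follows from (4.7). Let $\theta>1/2$. We have $V\le1$ everywhere, and $V(t)\le1/2$ unless $t_0<t<t_1$. Therefore $u_1>1$, and the exceptional values of $s$ form an interval of length $\log u_1$. Let $s_1$ be its right endpoint.

By the bound on $(\log\chi)'$, this interval has $\chi$-mass at most $\chi(s_1)(u_1^2-1)/2$, while $[s_1,\infty)$ has mass at least $\chi(s_1)/2$. So the complement of the interval has mass at least $u_1^{-2}$, and
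$$1-\theta\ge1/(2u_1^2).$$
Finally, (4.7) and $\theta>1/2$ imply $\delta\gtrsim1/\log(1+u_1)$. Hence $\log(2u_1^2)\lesssim\delta u_1$, as needed. ∎

### 4.2. Accuracy of the test statistic

We consider two settings, in which $\Lambda$ denotes a sufficiently large constant:

- **(A)** $r$ is even, $b=\sigma$ and $\rho\ge\Lambda\sigma$;
- **(B)** $b=\sigma/y^2$ and $\rho\ge\rho_*(r)$.

In both settings $n^{-1/2}\le\rho\le2$. We write $\rho_f=\max\{\rho,\|f^\circ\|_r\}$.

**Lemma 4.3.** *Let $\delta\le\ell^{-2}$. In both settings,*
$$E\Big|\hat Q-\int_Df_J^q\Big|\le Cb\,e^{-r}\rho^{r-1},$$
*where $C$ does not depend on $\Lambda$.*

*Proof.* Write $x=f_J(t)$, $s^2=\operatorname{Var}\zeta_J(t)$ and $N=N_J\asymp b^{-1/\beta}$. In terms of the Hermite polynomials, the integrand of $\hat Q$ equals
$$\sum_{j=0}^q\binom qjx^{q-j}s^j\,\mathrm{He}_j(\zeta_J(t)/s).$$
Its mean is $x^q$. Since $E\,\mathrm{He}_j^2=j!\le q^j$, its standard deviation is at most
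$$(|x|+\lambda)^q-|x|^q\le q\lambda(|x|+\lambda)^{q-1},\qquad \lambda=C(qN/n)^{1/2}.$$
The $N$ cells contribute independently. Putting $\lambda_*=\lambda N^{-1/(2q)}$ and using (3.2), we obtain
$$(\operatorname{Var}\hat Q)^{1/2}\le q\lambda_*\big(CHN^{-1/(2q)}+\lambda_*\big)^{q-1}. \tag{4.8}$$

As $|r-q|\le\ell^{-2}$, we have $N^{1/q}\asymp N^{1/r}$ and $\rho^q\asymp\rho^r$. The definition of $\sigma$ and the first identity in (4.1) give
$$\lambda_*\lesssim\sigma(\sigma/b)^{1/(2\beta)},\qquad HN^{-1/(2q)}\lesssim\rho\,y^{2+\kappa}h^{(1/2-\kappa)/r}\lesssim\rho\,y^3e^{-cy}.$$

In setting (A), $\lambda_*\lesssim b$, and the bracket in (4.8) is at most $\rho/8$ when $\Lambda$ and $y$ are large. In setting (B), $\lambda_*\lesssim by^{2+1/\beta}$, and for large $y$ the bracket is at most $\rho e^{-c'y}$, where $c'=c'(\beta)>0$. Since $q\ge2$, the claim follows in both cases. ∎

**Lemma 4.4.** *If $\eta$, and then $c_0$, are chosen small enough, then in setting* (B)
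$$E\Big|\sum_{k=0}^K\hat\Psi_k-\Psi(1)\Big|\le\tau e^{-r}\rho_f^{\,r-1}.$$

*Proof.* For even $r$ we have $\Phi=0$. Let $r$ be non-even, and assume $c_0\le\eta\le1$, so that $r\le Ta$.

*Step 1: increments of $\Phi$.* Write $\Phi=\Phi_0+(G-|x|^r)$, where $\Phi_0$ is $|x|^r$ or $|x|^r-x^q$. For real $x\neq0$,
$$|\Phi_0'(x)|\lesssim\delta\ell^3(|x|+\rho)^{r-1}(1+|x|).$$
If $\delta>\ell^{-2}$, this holds because $r\le\delta\ell^3$. If $\delta\le\ell^{-2}$, it follows by applying the mean value theorem to $s\mapsto s|x|^{s-1}$ between $r$ and $q$, using $s\ge3/2$ and $|\log\rho|\le\ell$.

Combining this bound with (4.5), we get for real $|x|\le2$ and real $v$
$$|\Phi(x+v)-\Phi(x)|\lesssim\delta\ell^3(|v|+a)(|v|+|x|+\rho)^{r-1}(|v|+1).$$
Divide $\Phi(x+v)-\Phi(x)$ by $(v+ia)(v+i|x|+i\rho)^{r-1}(v+i)$ and apply the Phragmén–Lindelöf theorem in the upper half-plane (Boas, 1954, Theorem 6.2.4). Argue symmetrically in the lower half-plane. This extends the inequality to complex $v$, with an additional factor $C^re^{T|v|}$. Since $(1+|v|/a)^r\le e^{T|v|}$ and $1+|v|\le e^{T|v|}$, we conclude that
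$$|\Phi(x+v)-\Phi(x)|\le\delta a\,n^{C\eta}(|x|+\rho+a)^{r-1}e^{3T|v|},\qquad v\in\mathbb C. \tag{4.9}$$

*Step 2: two circles.* Fix $0<\varepsilon<\beta$ and put $r_+=2^{\beta-\varepsilon}$ and $r_-=2^{-1/2-\varepsilon}$. The constants $C_\varepsilon$ below do not depend on $\eta$.

By (3.1), $|f[z]-f_J|\le C_\varepsilon a$ for $|z|\le r_+$. Applying (4.9) with $x=f_J(t)$ and integrating, we get
$$|\Psi(z)-\Psi(1)|\le B:=\delta a\,n^{C_\varepsilon\eta}(\rho_f+a)^{r-1},\qquad|z|\le r_+ . \tag{4.10}$$

For each $t$, the Gaussian variable $\zeta[z]+i\zeta'[z]$ has a rotation invariant law in $\mathbb C$. The mean value property therefore gives $E\hat\Psi(z)=\Psi(z)$. For $|z|=r_-$, this variable has variance at most $C_\varepsilon a^2/\ell$, by (3.1). So $v=\tilde f[z]+i\zeta'[z]-f_J$ satisfies
$$EE'e^{6T|v|}\le4\exp\{C_\varepsilon(Ta+T^2a^2/\ell)\}\le4n^{2C_\varepsilon\eta}.$$
The $N_0$ coarsest cells contribute independently to $\hat\Psi(z)$. Hence, by (4.9),
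$$E|\hat\Psi(z)-\Psi(z)|^2\le\frac{\delta^2a^2n^{C_\varepsilon\eta}}{N_0}\int_D(|f_J|+\rho+a)^{2r-2}dt .$$
By (3.2), the integral is at most $C^rH^{r-1}(\rho_f+a)^{r-1}$. After enlarging the constant in $B$, we obtain
$$E|\hat\Psi(z)-\Psi(z)|\le BZ,\qquad|z|=r_- . \tag{4.11}$$

*Step 3: the size of $Z$.* We have $a/b=y^2a/\sigma$. By (4.2) and $\rho\ge\rho_*(r)$, we also have $1+a/\rho\le2(a/\sigma)e^{-c_1y/8}$. Therefore
$$(1+a/\rho)^{r-1}Z^{2\kappa}=N_0^{-\kappa}\big[(1+a/\rho)^{1-\kappa}(a/b)^\kappa\big]^{r-1}\le N_0^{-\kappa}\big[2y(a/\sigma)e^{-c_1y/16}\big]^{r-1}.$$
By (4.1) and (4.2), $(a/\sigma)^{r-1}\le y^rN_0^\kappa e^{-2\kappa c_1y}$. Put $c_2=\min\{c_1/16,\,2\kappa c_1\}$. Since $ry=\ell$ and $y$ is large,
$$(1+a/\rho)^{r-1}Z^{2\kappa}\le(2y^2)^r\,n^{-c_2}\le n^{-c_2/2}. \tag{4.12}$$
In particular, $Z\le1$. Also $Z\ge1/n$, because $H\ge(\rho+a)/2$.

*Step 4: conclusion.* Apply Cauchy's formula for the Taylor coefficients, using (4.10) for $k>K$ and (4.11) for $k\le K$. By the choice of $K$, the expectation in the lemma is at most
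$$C_\varepsilon B\,(r_+^{-K}+Zr_-^{-K})\le C'_\varepsilon B\,Z^{(\beta-\varepsilon)/(\beta+1/2)}\le C'_\varepsilon B\,Z^{2\kappa}n^{2\varepsilon}.$$
By (4.12), this is at most $C'_\varepsilon\,\delta a\,\rho_f^{\,r-1}n^{C_\varepsilon\eta+2\varepsilon-c_2/2}$.

Choose $\varepsilon=c_2/16$. Then choose $\eta$ with $C_\varepsilon\eta\le c_2/8$, and then $c_0\le c_2/8$. For large $n$ we have $C'_\varepsilon r^2\ell e^r\le n^{c_2/4}$, and the lemma follows. ∎

### 4.3. Proof of the upper bounds for testing

**Proposition 4.1.** *Let $r\le c_0\ell$.*

(A) *If $r$ is even, every threshold can be tested with separation $C\sigma$.*

(B) *Every threshold $\rho_0\ge\rho_*(r)$ can be tested with separation $C(\tau+\sigma/y^2)$.*

*Proof.* Take $b=\sigma$ in case (A) and $b=\sigma/y^2$ in case (B), and put $\psi=\Lambda(\tau+b)$. Replacing $\rho_0$ by $\max\{\rho_0,\psi\}$ increases the separation by at most $\psi$. For $\rho_0>1$ the alternative is empty. We may thus assume $\psi\le\rho_0\le1$ and use the test of Section 3. By Lemmas 4.3 and 4.4,
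$$E|\hat I-I|\le C(\tau+b)e^{-r}\rho_f^{\,r-1}. \tag{4.13}$$
Also $\gamma=C_2r\tau/(\eta\rho)\le r\psi/(16\rho)$ when $\Lambda$ is large.

If $\|f^\circ\|_r\le\rho$, then (4.4) gives $I\le(1+2\gamma)\rho^r$.

If $\|f^\circ\|_r\ge\rho+\psi$, put $s=\log(\rho_f/\rho)\ge\psi/(2\rho)$. Then $4\gamma\le rs/2$ and $\gamma\le r$. By (4.4),
$$I-(1+2\gamma)\rho^r\ge e^{-\gamma}\rho_f^{\,r}-e^{3\gamma}\rho^r\ge e^{-r}\rho_f^{\,r}(1-e^{-s/2})\ge\tfrac12e^{-r}\psi\rho_f^{\,r-1}.$$

In either case, the rule (3.4) errs only if $|\hat I-I|\ge\frac14e^{-r}\psi\rho_f^{\,r-1}$. By (4.13), this has probability at most $4C/\Lambda\le0.1$. The failure of the pilot estimator $g$ adds at most $0.1$. ∎

### 4.4. Proof of the lower bounds

Fix a nonzero smooth function $\phi$ supported in $(0,1)$. We take it so small that $\|\phi\|_2\le1$ and that
$$f_\theta(t)=N^{-\beta}\sum_{i=1}^N\theta_i\,\phi(Nt-i+1)$$
belongs to $\Sigma$ for all $N$ and all $\theta\in[-1,1]^N$. Write $|\theta|_r=(N^{-1}\sum|\theta_i|^r)^{1/r}$. Then $\|f_\theta\|_r=N^{-\beta}\|\phi\|_r|\theta|_r$, where $\|\phi\|_r\ge\|\phi\|_1>0$.

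By sufficiency, this submodel reduces to the observations $Y_i=\alpha\theta_i+\xi_i$. Here the $\xi_i$ are independent standard normal variables and $\alpha^2\le nN^{-2\beta-1}$.

**Lemma 4.5.** *Let $\mu_0,\mu_1$ be symmetric probability measures on $[-1,1]$ with equal moments of all orders less than $k$, where $k\ge2$. Assume that*
$$nN^{-2\beta-1}\le kN^{-1/k}/40 .$$
*If $\mu_0^N(|\theta|_r\le t_0)\ge0.9$ and $\mu_1^N(|\theta|_r\ge t_1)\ge0.9$, then $R(r)\gtrsim N^{-\beta}(t_1-t_0)$.*

*Proof.* Let $p_0,p_1$ be the mixture densities of $Y_1$, and let $\varphi$ be the standard normal density. Symmetry gives $p_0\ge e^{-\alpha^2/2}\varphi$. Expanding $(p_1-p_0)/\varphi$ in Hermite polynomials, as in Cai and Low (2011), we find
$$\chi^2(p_1,p_0)\le4e^{\alpha^2/2}\sum_{j\ge k}\frac{\alpha^{2j}}{j!}\le8\Big(\frac{4\alpha^2}k\Big)^k\le\frac{0.08}N .$$
The total variation distance between the two product mixtures is thus less than $0.2$. Hence, under one of the priors, any estimator of $|\theta|_r$ errs by at least $(t_1-t_0)/2$ with probability at least $0.3$. ∎

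Our priors come from a signed measure on $(0,1]$ whose positive and negative parts have equal mass, at most $1$. We symmetrize each part and put the missing mass at zero. For any prior $\mu$ on $[-1,1]$,
$$\operatorname{Var}|\theta|_r^r\le N^{-1}\int|x|^r\,d\mu . \tag{4.14}$$

**Proposition 4.2.** *If $r\le c_0\ell$, then $R(r)\gtrsim w(r)^{-2}\sigma(q)$.*

*Proof.* Put
$$k=q-2\lfloor r^2/\ell\rfloor,\qquad d=k/2-1,\qquad s=r-2d,\qquad \rho=s/(12r).$$
For small $c_0$ we have $d\ge0$, $k\asymp r$ and $\max\{1,r^2/\ell\}\le s\le r$. Hence $s/r\ge1/w(r)$, and $\sigma(k)\asymp\sigma(q)$ by (4.3).

Let $z_0,\dots,z_d$ be the extremal points of the Chebyshev polynomial of degree $d$ for the interval $[4,\rho^{-2}]$; if $d=0$, take $z_0=4$. Let $l_j$ be the Lagrange coefficients, so that $Q(1)=\sum l_jQ(z_j)$ for all polynomials $Q$ of degree at most $d$. Their signs alternate. Therefore
$$\sum_j|l_j|=\mathcal T_d\Big(1+\frac6{\rho^{-2}-4}\Big)\le e^{4d\rho}\le2^{s/4}.$$

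Let $\nu$ have mass $1$ at the point $1$, and mass $-l_jz_j^d$ at each point $z_j^{-1/2}\le1/2$. Then $\nu$ annihilates $1,x^2,\dots,x^{2d}$. Each of its parts $\nu_\pm$ has mass at most $2^{s/4}\rho^{-2d}\le\rho^{-r}$, and
$$1\le\int x^rd\nu_+\le2,\qquad\int x^rd\nu_-\le2^{-3s/4}.$$

Use the priors obtained from $\rho^r\nu$, with $N=\lceil C\sigma(k)^{-1/\beta}\rceil$ and $C$ large. The condition on $N$ in Lemma 4.5 then holds. Take $t_0=\rho2^{-s/(2r)}$ and $t_1=\rho2^{-s/(4r)}$. By (4.14), the two exceptional probabilities are at most
$$C2^s/(N\rho^r)\le C(24y)^r/N .$$
This is small, because $N\ge1/h_0\ge n^{c}$, while $(24y)^r=n^{\log(24y)/y}$ and $y$ is large. Lemma 4.5 gives $R(r)\gtrsim\sigma(k)(s/r)^2$. ∎

**Proposition 4.3.** *If $r\le c_0\ell$, then $R(r)\gtrsim\tau(r)$.*

*Proof.* We may assume $\delta>0$. Put $\Delta=\delta\ell/r^2$, so that $\tau=\Delta a/\ell^2$. If $\Delta>1$, then $y>\sqrt\ell$. Thus (4.2) and (4.3) give the following alternative, uniformly in $r$:
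$$\Delta>1\ \Rightarrow\ \sigma(q)+\rho_*(r)=o(\tau);\qquad\quad\Delta\le1\ \Rightarrow\ \sigma(q)\asymp\sigma,\ \ \rho_*(q)\asymp\rho_*(r). \tag{4.15}$$

Let $\Lambda$ be a large constant. If $\tau<\Lambda\sigma/r^2$, then (4.15) forces $\Delta\le1$, and the claim follows from Proposition 4.2. We therefore assume $\tau\ge\Lambda\sigma/r^2$, that is, $a/\sigma\ge\Lambda\ell/\delta$. Then (4.1) gives
$$N_0\ge y^{-r}(a/\sigma)^{2r}\ge(\Lambda^2r\ell)^r\delta^{-2}. \tag{4.16}$$

Put $k=\lceil60\ell\rceil$ and $d=\max\{1,\lfloor r/2\rfloor\}$. Consider the nodes
$$\mathcal X=\{1/j:2\le j\le d\}\cup\{1,\dots,k\}\cup\{\tfrac32,\tfrac52,\tfrac72,\tfrac92\}$$
and the function
$$\Omega(z)=\prod_{j=2}^d\Big(1-\frac1{j^2z}\Big)\prod_{j=1}^k\Big(1-\frac z{j^2}\Big)\prod_{j=1}^4\Big(1-\frac z{(j+1/2)^2}\Big).$$
The polynomial $z^{d-1}\Omega(z)$ has degree $d+k+3$ and simple zeros $x^2$, $x\in\mathcal X$. Define
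$$\nu(\{x\})=\frac1{x^{2d-2}\,\Omega'(x^2)},\qquad x\in\mathcal X .$$
Up to a constant factor, $\nu$ is a divided difference in the variable $x^2$. It therefore annihilates $1,x^2,\dots,x^{2k}$.

Put $s=r-2d+2$. Then $1\le s<4$, and $s\ge2$ if $d\ge2$. Integrating $z^{s/2}/\Omega(z)$ around the negative half-axis gives
$$\Big|\int x^rd\nu\Big|=\frac\delta\pi\int_0^\infty\frac{t^{s/2}}{\Omega(-t)}\,dt\gtrsim\delta, \tag{4.17}$$
because $\Omega(-t)$ is positive and is bounded on $[1,2]$ uniformly in $d$ and $k$.

Next we bound $\int x^rd|\nu|=\sum_{x\in\mathcal X}x^s/|\Omega'(x^2)|$. We use
$$\prod_{i\le M,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(M-j)!\,(M+j)!}{2\,(M!)^2}\ge\frac12\quad(1\le j\le M),\qquad\quad\prod_{i\ge2}\Big(1-\frac1{i^2}\Big)=\frac12 .$$

- At $x=j$, the vanishing factor of $\Omega$ contributes $j^{-2}$ to $|\Omega'|$, and the last four factors contribute at least $cj^8$. So $|\Omega'(x^2)|\gtrsim j^6$.
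- At $x=1/j$, the vanishing factor contributes $j^2$, and the rest of the first product contributes at least $1/(2j^2)$. So $|\Omega'(x^2)|\gtrsim1$.
- At the four half-integers, $|\Omega'(x^2)|\gtrsim1$, since the products converge to nonzero limits as $d,k\to\infty$.

Summing, we get $\int x^rd|\nu|\le C_3$ for an absolute constant $C_3$. All nodes are at least $1/d$, so the total variation of $\nu$ is at most $C_3d^r$.

Divide $\nu$ by $C_3d^r$ and apply the map $x\mapsto x/k$. The resulting priors have equal moments of all orders less than $2k$. Put $\rho=1/(dk)\asymp1/(r\ell)$. The absolute $r$th moments of the priors are at most $\rho^r$, and by (4.17) they differ by at least $c\delta\rho^r$.

Take $N=N_0$. The condition on $N$ in Lemma 4.5 holds with $2k$ in place of $k$. Let $t_0^r$ and $t_1^r$ divide the interval between the two $r$th moments into three equal parts. By (4.14) and (4.16), the exceptional probabilities are at most $C/(N_0\delta^2\rho^r)\le0.1$ when $\Lambda$ is large. Finally,
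$$t_1-t_0\ge\frac{t_1^r-t_0^r}{r\rho^{r-1}}\gtrsim\frac{\delta\rho}r\asymp\frac\delta{r^2\ell}.$$
Since $N_0^{-\beta}\asymp a$, Lemma 4.5 gives the claim. ∎

### 4.5. Proof of Theorems 2.2 and 2.3

For every $r$, the estimator $\|\tilde f_0\|_r$ has risk at most $Ca$, by (3.1).

For the lower bound in Theorem 2.3, take $N=N_0$ in the submodel of Section 4.4. Compare $\theta=0$ with a vector having one uniformly chosen coordinate equal to $\epsilon=(8\beta+4)^{-1/2}$ and all other coordinates equal to zero. The $\chi^2$-divergence is $(e^{\alpha^2\epsilon^2}-1)/N\le N^{-1/2}$. For $r\ge c_0\ell$, the two norms differ by at least $caN^{-1/r}\ge cae^{-1/c_0}$. This proves Theorem 2.3.

For $q\le c_0\ell$, Theorem 2.2 follows from Lemma 4.1 and Propositions 4.1(A) and 4.2. For $c_0\ell\le q\le\ell$, it follows from Theorem 2.3 and (4.2). ∎

### 4.6. Proof of Theorem 2.1

For $r\ge c_0\ell/2$ the claim follows from Theorem 2.3. We may therefore assume $r,q\le c_0\ell$. Recall that $\Delta=\delta\ell/r^2$.

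Let $\Delta>1$. Raising any smaller threshold to $\rho_*(r)$, we get from Proposition 4.1(B) and (4.15) that $S(r)\lesssim\tau$. Also $R(q)\lesssim\sigma(q)\lesssim\tau$. Together with Lemma 4.1 and Proposition 4.3, this proves the theorem in this case.

Let $\Delta\le1$, and put $\omega=\tau+\sigma/y^2$. We first check that
$$\Delta\,\rho_*(r)\le\omega . \tag{4.18}$$
If $y\ge(4/c_1)\log\ell$, then (4.2) gives $\rho_*(r)\le a/\ell^2$, so that $\Delta\rho_*(r)\le\tau$. Otherwise $\rho_*(r)\le\sigma\sqrt\ell$ and $\Delta\le y^2/\ell$, so that $\Delta\rho_*(r)\le\sigma/y^2$ for large $n$.

Choose $j$ with $\|f-f_j\|_\infty\le1/n$ for all $f\in\Sigma$ and with $\log N_j\lesssim\ell$. For every $s\ge1$ we have $\|f_j\|_\infty\le CN_j^{1/s}\|f_j\|_s$. Interpolation between $L_s$ and $L_\infty$, with $s=\min\{r,q\}$, gives
$$e^{-C\Delta}\|f_j\|_q\le\|f_j\|_r\le e^{C\Delta}\|f_j\|_q .$$
By (4.18), for thresholds $\rho\lesssim\rho_*(r)$ and all $\psi>0$ it follows that
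$$\|f\|_r\le\rho\ \Rightarrow\ \|f\|_q\le\rho+C\omega,\qquad\quad\|f\|_r\ge\rho+\psi\ \Rightarrow\ \|f\|_q\ge\rho+c\psi-C\omega .$$
The same implications hold with $r$ and $q$ interchanged. At such thresholds, a test for either norm therefore yields a test for the other.

Thresholds exceeding both $\rho_*(r)$ and $\rho_*(q)\asymp\rho_*(r)$ can be tested with separation $C\omega$ for either norm, by Proposition 4.1(B). Hence, by Lemma 4.1,
$$R(r)\lesssim R(q)+\omega,\qquad R(q)\lesssim R(r)+\omega .$$

Since $w(r)\le y$ and $w(q)\lesssim y$, Proposition 4.2 and (4.15) give $\sigma/y^2\lesssim\min\{R(r),R(q)\}$. Proposition 4.3 gives $\tau\lesssim R(r)$. These bounds prove the theorem. ∎

### 4.7. Proof of Corollary 2.1

Part (i) follows from Theorems 2.1 and 2.2, since $w(q)\le r_0+1$ and $\delta\asymp|r-q|$.

For even $q\le\ell$, Theorem 2.2 and (4.2) give
$$(q/\ell)^2e^{-\ell/q}\lesssim R(q)/a\lesssim e^{-c_1\ell/q}. \tag{4.19}$$
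For $r\le c\,\ell/\log\ell$ with small $c$, this implies $R(q)\lesssim a/\ell^4$. For $r\ge\ell/\log\ell$, it implies, together with Theorem 2.3, that $R(q)\gtrsim a/\ell^2\gtrsim\tau(r)$. Theorem 2.1 now gives (ii).

For odd $r\le\ell/\log\ell$ we have $R(r)\gtrsim a/(r^2\ell)$, and for larger $r$ we have $R(r)\gtrsim a/\ell^2$. Combined with (ii), these bounds give (iii). Part (iv) follows from (4.19), the bound $\tau\le a/\ell$, and Theorems 2.1 and 2.3. ∎
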